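# Search Trees for Sensing Robots with Nonexpansive Dynamics: The Cost of the Horizon in Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reduced value iteration plans informative sensor trajectories by merging those that pass close to each other. Its error bound grows with the horizon $T$. This paper determines the tree size needed to stop that growth when the sensor dynamics are nonexpansive in a norm on $\mathbb R^d$. We assume a linear Gaussian target with nondegenerate noise, a Lipschitz observation model, and a bounded optimal trajectory and covariance. For a fixed small suboptimality gap, reduced value iteration needs $\Omega(T^d)$ nodes per level in the worst case. We give a rule that keeps $O(T^d\omega(1/T))$ nodes, where $\omega(s)$ is the largest relative volume of a cap of depth $s$ in the dual unit ball. For black-box time-varying dynamics this is optimal, up to a constant for large control sets and up to logarithms for control sets of size independent of $T$. The optimal size is of order $T^{(d-1)/2}$ for the Euclidean norm and $T^{d-1}$ for polyhedral norms, and every intermediate exponent occurs. Applications to a rail-mounted sensor and a differential-drive robot are given.

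## I. Introduction

A mobile sensor has to plan ahead, because its present motion determines what it can measure later. For a linear Gaussian target, planning amounts to searching a tree whose nodes are pairs of a sensor state and a Kalman filter covariance. The tree grows exponentially and must be pruned.

Vitus et al. [2] showed how to discard nearly redundant covariances with an error that stays bounded as the horizon grows. Atanasov, Le Ny, Daniilidis, and Pappas [1] extended this approach to continuous sensor states. Their reduced value iteration (RVI) compares nodes whose sensor states are within a distance $\delta$, which they call $\delta$-crossing. It also underlies later anytime and multi-robot planners [3]. For $\delta>0$, however, the guarantee in [1] deteriorates with the horizon $T$, and the authors observe that their bound is loose. This leaves open whether the loss comes from the analysis, the pruning rule, or the problem itself.

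Kinodynamic planners also prune by comparing trajectories with nearby endpoints [4], [5], [6]. Related lower bounds address sensor selection with a growing target dimension [7], the accuracy of stochastic dynamic programming [8], and the number of max-plus basis functions [9]. We know of no earlier result that determines how the number of retained sensor states must grow with $T$.

The contribution of this paper is to determine this growth for dynamics with Lipschitz constant one in an arbitrary norm, under the assumptions of Section II. This is the borderline case in which displacement errors add up without decaying or being amplified. The answer is a quantity $P(T)$ defined by the caps of the dual unit ball. We give a forward search with $O(P(T))$ nodes per level and a matching lower bound for black-box time-varying models. In the worst case, RVI exceeds this size by a factor of order at least $T$ in every norm, and $T^{(d+1)/2}$ in the Euclidean norm. Up to logarithms, $P(T)$ is also the number of evaluations per control needed to plan with an autonomous model.

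Several ingredients have precedents. In one dimension, Kellerer et al. [10] prevent errors from accumulating in Subset Sum by keeping the two extreme sums in each interval. The exponent $(d-1)/2$ is familiar from convex approximation [11]. It also appears in the Steiner spanners of Le and Solomon [12], which route many segments through few points with short detours, as we do. Volume products of polar bodies are used for polytope approximation in [13]. Prediction from Lipschitz constraints comes from set-membership identification [14], and hiding a bump from an algorithm is a standard lower-bound device [8].

Section II states the problem and Section III introduces $P(T)$. Section IV analyzes $\delta$-crossing and presents the new rule. Section V gives the lower bounds and Section VI the applications. The proofs are in the Appendix.

## II. Problem Formulation

### A. Planning with a nonexpansive motion model

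The sensor state lies in $\mathbb R^d$, equipped with a norm $\|\cdot\|$ whose unit ball is $B$. The controls form a finite set $\mathcal U$ of size $m$. The target has dimension $n$, transition matrix $A$, and process noise covariance $W\succeq\lambda I$ with $\lambda>0$. A measurement from state $x$ has information matrix $M(x)\succeq0$. By the separation principle [1, Thm. 1], maximizing the information about the final target state is the following deterministic problem.

**Problem (Active Information Acquisition).** Given $x_0=0$, $\Sigma_0\succ0$, and $T\ge2$, choose a plan $u_0,\dots,u_{T-1}\in\mathcal U$ that minimizes $\log\det\Sigma_T$, where
$$
x_{t+1}=f_t(x_t,u_t),\qquad \Sigma_{t+1}=\rho_{x_{t+1}}(\Sigma_t),\qquad
\rho_x(\Sigma):=A\bigl(\Sigma^{-1}+M(x)\bigr)^{-1}A^{\top}+W .
$$

A plan is *$\eta$-optimal* if its cost exceeds the minimum by at most $\eta$. The motion model is *autonomous* if $f_t$ does not depend on $t$. The first two assumptions below are those of [1], with Lipschitz constant $L_f=1$.

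**Assumption 1 (Nonexpansive motion).** $\|f_t(x,u)-f_t(x',u)\|\le\|x-x'\|$ for all $t,u,x,x'$.

**Assumption 2 (Observation continuity).** $M(x)\preceq(1+L_m\|x-x'\|)M(x')$ for all $x,x'$.

**Assumption 3 (Bounded optimum).** For known $D$ and $\beta$, some optimal trajectory satisfies $\|x_t^*\|\le D$ and $\Sigma_t^*\preceq\beta I$ for $1\le t\le T$.

All instances below satisfy these assumptions.

A *black-box planner* is given all the data except $f$. It may query $f_t(x,u)$ at any $(t,x,u)$, adaptively and at random, and its computation is unlimited. A *forward search* is a black-box planner that builds the tree level by level and queries $f$ only to expand the nodes it keeps. Its *width* is the largest number of nodes kept at one level. A forward search of width $w$ makes at most $wmT$ queries.

### B. Notation

The dual norm is $\|\cdot\|_*$ and its unit ball is $B^*$. The positive constants $c,C$, and those implicit in $O,\Omega,\Theta$, depend only on the norm unless other parameters are declared fixed. We take $0<\eta\le n$ and assume that
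$$
R:=nL_mD/\eta\ \ge1 .
$$
Thus $R$ is the workspace radius in units of the displacement that can cost about $\eta$.

## III. The Horizon Factor of a Norm

**Definition 1 (Horizon factor).** For $\|v\|=1$ and $0<s\le1$, let $\mathcal C(v,s):=\{\psi\in B^*:\psi(v)\ge1-s\}$. Define
$$
\omega(s):=\sup_{\|v\|=1}\frac{\operatorname{vol}\mathcal C(v,s)}{\operatorname{vol}B^*},\qquad
P(T):=T^d\,\omega(1/T),\qquad N:=R^dP(T).
$$

A net of the workspace with spacing $D/(RT)$ has about $(RT)^d$ points, and $N$ is the fraction $\omega(1/T)$ of this number. Since $\omega$ is nondecreasing,
$$
P(k')\le(k'/k)^dP(k)\qquad\text{for }k'\ge k\ge1. \tag{1}
$$

**Theorem 1 (Values of the horizon factor).** *Every norm satisfies*
$$
cT^{(d-1)/2}\le P(T)\le CT^{d-1}.
$$
*For the $\ell_p$ norm with $1\le p<\infty$, $P(T)=\Theta\bigl(T^{(d-1)/\min\{p,2\}}\bigr)$. For every polyhedral norm, including $\ell_\infty$, $P(T)=\Theta(T^{d-1})$.*

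*Remark:* The caps measure how much room there is for a short detour. Between two points at distance one, the waypoints that lengthen the trip by at most $1/T$ fill a volume of at least $c/P(T)$ (Lemma 2). In Euclidean space they form a needle of width about $T^{-1/2}$. Along a main diagonal of the $\ell_\infty$ ball, the width is only about $T^{-1}$.

## IV. Thinned Value Iteration

### A. The cost of $\delta$-crossing

RVI processes the nodes of a level in increasing order of $\log\det\Sigma$. It discards $(x,\Sigma)$ if $\Sigma+\epsilon I$ dominates a convex combination of the covariances already kept within distance $\delta$ of $x$. For $L_f=1$, the bound in [1, Thm. 4] contains the factor $\prod_{\tau=1}^{T-1}(1+\tau L_m\delta)$, which stays bounded only if $\delta=O(T^{-2})$. The next theorem limits what any better analysis of RVI can achieve.

**Theorem 2 (Width of RVI).** *Let $\eta\le n/40$, $R\ge40$, and $T\ge4$. Suppose that RVI with parameters $(\epsilon,\delta)$ is $\eta$-optimal on all autonomous instances with the given $n,L_m,D,T$ and with $A=W=\Sigma_0=I$, $\beta=2$. Then $\delta<40D/(RT)$. Moreover, on one such instance with $2^d$ controls, RVI keeps $\Omega((RT)^d)$ nodes at every level $t\ge\log_2(RT)$.*

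### B. Distance-preserving reductions

A discarded state does not need a retained neighbor at distance $O(1/T)$. It is enough that the tree stay within a fixed distance of the unknown optimal trajectory. Below a threshold, this distance may change freely. Above the threshold, it must grow slowly.

**Definition 2 (Thinning).** Let $r:=D/(3R)$ and let $X\subset\mathbb R^d$ be finite and nonempty. A subset $X'\subseteq X$ is a *thinning* of $X$ if
$$
\operatorname{dist}(z,X')\le\max\{\operatorname{dist}(z,X),\,2r\}+r/T\qquad\text{for all }z\in DB. \tag{2}
$$

**Algorithm 1: Thinning a set $X$**

1. Let $X'$ be a maximal subset of $X\cap(D+r)B$ with pairwise distances greater than $r$.
2. Scan the points $z$ of a finite $r/(4T)$-net of $DB$ contained in $DB$. Whenever
$$\operatorname{dist}(z,X')>\max\{\operatorname{dist}(z,X),2r\}+r/(2T),$$
add to $X'$ a point of $X$ nearest to $z$.
3. Return $X'$.

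To include the covariances, put $\epsilon:=\lambda\eta/n$. Two symmetric matrices lie in the same *cell* if their entries agree after rounding down to multiples of $\epsilon/n$. The number of cells that meet $\{0\preceq\Sigma\preceq2\beta I\}$ is at most
$$
Q:=\bigl(2+4n^2\beta/(\lambda\eta)\bigr)^{n(n+1)/2}.
$$
This number does not depend on $T$, $D$, or $m$.

**Algorithm 2: Thinned value iteration**

1. Set $S_0:=\{(x_0,\Sigma_0)\}$.
2. For $t=1,\dots,T$:
   - Generate the children of $S_{t-1}$ and discard those with $\Sigma\not\preceq2\beta I$.
   - Group the remaining children by covariance cell.
   - Apply Algorithm 1 to the sensor states of each group. For each selected state, put one corresponding node of that group in $S_t$.
3. Return the plan of a node in $S_T$ with least $\log\det\Sigma$.

**Theorem 3 (Thinned value iteration).** *Under Assumptions 1–3, Algorithm 2 returns an $\eta$-optimal plan and has width $O(QN)$.*

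*Remark:* The algorithm uses only evaluations of the norm and never computes a cap. For fixed $d$ and $n$, its number of operations is polynomial in $T,R,Q,m$. Optimality is claimed for its width, not for the time spent on pruning.

### C. Sampling the motion model

If only queries are counted, the factor $Q$ can be removed and the query points can be fixed in advance.

**Theorem 4 (Fixed samples).** *There is a set $G\subset\mathbb R^d$ of $O(N\log T)$ points, depending only on the norm and on $D,R,T$, such that an $\eta$-optimal plan can be determined from the values $f_t(g,u)$ with $g\in G$. Hence $O(mTN\log T)$ queries suffice in general, and $O(mN\log T)$ suffice for autonomous models.*

## V. Lower Bounds

### A. Black-box motion models

**Theorem 5 (Query lower bound).** *Fix any norm on $\mathbb R^d$ with $d\ge2$. Let $n\ge1$, $\eta\le n/40$, $R\ge C$, and $T,m\ge C\log R$. Suppose that a black-box planner makes at most $q$ queries and returns an $\eta$-optimal plan with probability at least $1/2$ on every instance with these parameters. Then*
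$$
q\ \ge\ c\,\frac{mTN}{\log^{d+1}(RT)} .
$$
*If the planner is only required to work on autonomous instances, then*
$$
q\ \ge\ c\,\frac{mN}{\log^{d}(RT)} .
$$
*If $m\ge(RT)^d$, both bounds hold without the logarithms. All these bounds hold already for instances with $A=W=\Sigma_0=I$ and $\beta=2$ in which every trajectory stays in $DB$.*

In the hard instances, the sensor can approach a good viewpoint only by passing repeatedly through a hidden region. The known part of the dynamics uses almost all of the Lipschitz constant, yet the hidden region can be made as small as the set of short detours in Section III. This is why the upper and lower bounds meet.

Theorems 4 and 5 determine the query complexity in $T$, $R$, and $m$ up to logarithms. Theorems 3 and 5, together with $q\le wmT$, give the exact order of the width.

**Corollary 1 (Optimal width).** *Fix a norm with $d\ge2$, and fix $n$, $\eta\le n/40$, $\lambda\le1$, $\beta\ge2$, $L_m$, and $D$ with $R\ge C$. The least width of a forward search that is $\eta$-optimal for all time-varying models and all finite control sets is $\Theta(P(T))$ as $T\to\infty$.*

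In particular, for $d\ge2$ no such search has both its width and its gap bounded by these fixed quantities for all horizons.

### B. Explicit motion models

Access to the code of $f$ is unlikely to remove the obstacle. The strong exponential time hypothesis (SETH) [15] implies that, for every $\gamma>0$, satisfiability of CNF formulas with $V$ variables cannot be decided in time $2^{(1-\gamma)V}$ times a polynomial in the formula length.

**Theorem 6 (Explicit models).** *Fix $d\ge4$ and the Euclidean norm. Let $n=1$, $A=W=\Sigma_0=L_m=1$, $\beta=2$, $D=\sqrt d$, and $m=2^{d-1}+1$. Let $f$ be autonomous and given by an arithmetic circuit with comparisons, of size $S$. Under SETH, for no $\gamma>0$ can a $1/40$-optimal plan always be computed in time $T^{(d-1)/2-\gamma}\operatorname{poly}(S)$.*

## VI. Applications

### A. A sensor on a rail

For $d=1$, Theorem 1 gives $P(T)=\Theta(1)$. Algorithm 2 then attains gap $\eta$ with width $O(QR)$ for every horizon. By Theorem 2, RVI needs worst-case width $\Omega(RT)$ for long horizons and small $\eta$. In one dimension, the growth with the horizon is therefore caused entirely by the pruning rule.

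### B. A differential-drive robot

The vehicle in [1, Sec. V-B] has position $p\in\mathbb R^2$ and heading $\vartheta$. Each of its motion primitives has the form
$$
p'=p+\operatorname{Rot}(\vartheta)b_u,\qquad \vartheta'=\vartheta+\Delta_u .
$$
This map can expand Euclidean distances. In the coordinates $\chi:=\operatorname{Rot}(-\vartheta)p$, however, it becomes
$$
\chi'=\operatorname{Rot}(-\Delta_u)(\chi+b_u),\qquad \vartheta'=\vartheta+\Delta_u,
$$
which is an isometry of the flat cylinder $\mathbb R^2\times S^1$.

Suppose that Assumption 2 holds in the original pose coordinates, and that the optimal position and covariance are bounded. The proof of Theorem 3 then applies with two adjustments.

First, Assumption 2 is used only with one point on the optimal trajectory. For such pairs, $|p-p^*|\le|\chi-\chi^*|+|p^*|\,|\vartheta-\vartheta^*|$, so only the constant $L_m$ changes.

Second, to thin a set on the cylinder, take all its lifts with heading in $[-2\pi,2\pi]$, thin them in $\mathbb R^3$, and project back. Lifting preserves the distance to the set from any point with heading in $[-\pi,\pi]$. Projection does not increase distances, so (2) is preserved.

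With the other parameters fixed, the width is $O(T)$. A net of poses with spacing of order $1/T$ has order $T^3$ points. We do not claim that linear width is necessary for this vehicle.

## VII. Conclusion

For nonexpansive sensor dynamics, most of the cost of $\delta$-crossing can be avoided. In the black-box setting, the unavoidable part is determined by the caps of the dual unit ball, and thinned value iteration attains it in every norm. The hard instances use maps that collapse the state space, so the optimal width for isometric dynamics remains open. The exact logarithmic factors for small control sets are also open.

## Appendix A: Proof of Theorem 1

Put $s=1/T$. Every cap lies in $B^*$ and in a slab of Euclidean width $O(s)$. Hence $\omega(s)=O(s)$.

Let $aB_2$ be the largest Euclidean ball centered at the origin and contained in $B^*$. It touches the boundary of $B^*$ at some $\psi_0$. Choose a unit vector $v$ with $\psi_0(v)=1$. The hyperplane $\psi(v)=1$ supports both bodies, so $\mathcal C(v,s)$ contains a cap of $aB_2$ of height $as$. Thus $\omega(s)\ge cs^{(d+1)/2}$. This proves the general bounds.

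If the norm is polyhedral, choose $v$ so that $\psi(v)=1$ defines a facet of $B^*$. The multiples $a\psi$ of points of this facet, with $1-s\le a\le1$, lie in the cap and have volume at least $cs$. This also covers $p=1$.

Let $1<p<\infty$ and $p'=p/(p-1)$. Uniform convexity of $\ell_{p'}$ [16] gives
$$
1-\|(\psi+\psi')/2\|_*\ge c\|\psi-\psi'\|_*^{\max\{p',2\}}\qquad(\psi,\psi'\in B^*).
$$
The midpoint of two points of a cap has norm at least $1-s$. Every cap therefore has diameter $O(s^{1/\max\{p',2\}})$ and volume $O(s^{1+(d-1)/\max\{p',2\}})$. This is the stated upper bound.

For $p\ge2$, it matches the general lower bound. For $p<2$, the cap in the first coordinate direction contains the box
$$
1-s\le\psi_1\le1-s/2,\qquad |\psi_i|\le\bigl(s/(2d)\bigr)^{1/p'}\quad(i\ge2),
$$
whose volume has the required order. ∎

## Appendix B: Proofs of Theorems 3 and 4

We use John's theorem [17]: every convex body $\mathcal C\subset\mathbb R^d$ satisfies $\psi_c+E\subseteq\mathcal C\subseteq\psi_c+dE$ for some point $\psi_c$ and some origin-centered ellipsoid $E$. The polar $E^\circ:=\{w:e(w)\le1\text{ for all }e\in E\}$ is an ellipsoid, and $\operatorname{vol}E\cdot\operatorname{vol}E^\circ$ depends only on $d$. Consequently,
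$$
\operatorname{vol}E^\circ=\Theta(1/\operatorname{vol}\mathcal C). \tag{3}
$$

**Lemma 1.** *Let $0<s\le1/2$.*

*(a) For every unit vector $v$, there is an ellipsoid $E_v\subseteq2B$ of volume at least $c/P(1/s)$ such that $\|v+w\|+\|v-w\|\le2+2s$ for all $w\in E_v$.*

*(b) There are $v,\phi$ with $\|v\|=\|\phi\|_*=\phi(v)=1$ such that the convex set*
$$
K:=\{w:\|w\|-(1-s)\phi(w)\le s\}
$$
*has volume at most $C/P(1/s)$. This set contains $v$ and $(s/2)B$.*

*Proof.* (a) Apply John's theorem to $\mathcal C=\mathcal C(v,s)$ and put $E_v:=\frac{s}{2d}E^\circ$. The volume bound follows from (3). Since $\mathcal C-\mathcal C\subseteq2dE$,
$$
|(\psi-\psi')(w)|\le s\qquad(\psi,\psi'\in\mathcal C,\ w\in E_v).
$$
Fix $\psi_0\in B^*$ with $\psi_0(v)=1$, and let $\psi\in B^*$ and $w\in E_v$. If $\psi\in\mathcal C$, then $\psi(v+w)\le1+\psi_0(w)+s$.

Otherwise, put $a:=(1-\psi(v))/s>1$ and $\psi':=\psi_0+(\psi-\psi_0)/a$. Then $\psi'\in\mathcal C$, and
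$$
\psi(v+w)=1-as+\psi_0(w)+a(\psi'-\psi_0)(w)\le1+\psi_0(w).
$$
Hence $\|v+w\|\le1+\psi_0(w)+s$. Adding the same inequality for $-w$ proves the claim. It also gives $2\|w\|\le2+2s$, so $E_v\subseteq2B$.

(b) Apply John's theorem to a cap of depth $s$ and relative volume at least $\omega(s)/2$. The center satisfies $1-s\le\|\psi_c\|_*\le1$. Put $\phi:=\psi_c/\|\psi_c\|_*$ and choose a unit vector $v$ with $\phi(v)=1$.

Scaling $\psi_c+E\subseteq B^*$ by $(1-s)/\|\psi_c\|_*\in[1/2,1]$ gives $(1-s)\phi+E/2\subseteq B^*$. Therefore
$$
\|w\|-(1-s)\phi(w)\ge\tfrac12\max_{e\in E}e(w).
$$
Thus $K\subseteq2sE^\circ$, and (3) bounds its volume. The two inclusions follow directly from the definition of $K$. ∎

**Lemma 2.** *Let $\|z-x\|\ge r>0$ and $0<s\le1/2$. There is an ellipsoid in $z+2rB$, of volume at least $cr^d/P(1/s)$, whose points $g$ satisfy*
$$
\|z-g\|+\|g-x\|\le\|z-x\|+rs .
$$

*Proof.* Put $v:=(x-z)/\|x-z\|$ and take the ellipsoid $z+\frac r2(v+E_v)$. By Lemma 1(a), its points satisfy $\|z-g\|+\|g-(z+rv)\|\le r+rs$. The distance from $z+rv$ to $x$ is $\|z-x\|-r$. ∎

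**Lemma 3.** *Algorithm 1 returns a thinning with $O(N)$ points.*

*Proof.* After the scan, every net point satisfies (2) with $r/(2T)$ in place of $r/T$. Both sides are 1-Lipschitz in $z$, so (2) holds throughout $DB$.

By a volume comparison, Step 1 selects $O(R^d)$ points. This is $O(N)$ by Theorem 1.

Let $z^1,z^2,\dots$ be the net points that cause additions, in order, and let $x^1,x^2,\dots$ be the added points. If $\operatorname{dist}(z,X)\le r$, Step 1 already ensures $\operatorname{dist}(z,X')\le2r$. Hence $\|z^i-x^i\|>r$. Let $E^i$ be the ellipsoid of Lemma 2 for this pair, with $s=1/(4T)$.

These ellipsoids are pairwise disjoint. Indeed, routing through a common point of $E^i$ and $E^j$, with $j<i$, would give
$$
\|z^i-x^j\|+\|z^j-x^i\|\le\|z^i-x^i\|+\|z^j-x^j\|+r/(2T).
$$
But $\|z^j-x^i\|\ge\|z^j-x^j\|$, because $x^j$ is nearest to $z^j$. Also $\|z^i-x^j\|>\|z^i-x^i\|+r/(2T)$, because $x^j$ was present when $z^i$ caused an addition. These three inequalities are contradictory.

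The ellipsoids lie in $(D+2r)B$, and each has volume at least $cr^d/P(4T)$. By (1), there are $O(R^dP(T))$ of them. ∎

The next comparison is an elementary form of the classical contraction of Riccati maps (see [18]).

**Lemma 4.** *If $L_m\|x-x'\|\le\theta$ and $0\prec\Sigma\preceq(1+\theta)\Sigma'$, then*
$$
\rho_x(\Sigma)+\theta W\preceq(1+\theta)\rho_{x'}(\Sigma').
$$

*Proof.* Assumption 2 gives $\Sigma^{-1}+M(x)\succeq(1+\theta)^{-1}\bigl(\Sigma'^{-1}+M(x')\bigr)$. Invert, multiply by $A$ and $A^\top$, and add $(1+\theta)W$. ∎

*Proof of Theorem 3.* The width bound follows by applying Lemma 3 to at most $Q$ groups.

Put $\theta:=\eta/n=3L_mr\le1$. We show by induction that $S_t$ contains a node with
$$
\|x-x_t^*\|\le(2+t/T)r,\qquad \Sigma\preceq(1+\theta)\Sigma_t^*. \tag{4}
$$
This holds at $t=0$. Let $(x',\Sigma')$ be the child of such a node under the optimal control $u_t^*$. Assumption 1 gives $\|x'-x_{t+1}^*\|\le(2+t/T)r\le3r$. Since $\epsilon I\preceq\theta W$, Lemma 4 gives
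$$
\Sigma'+\epsilon I\preceq(1+\theta)\Sigma_{t+1}^*\preceq2\beta I .
$$
The child therefore belongs to one of the groups. By (2) at $z=x_{t+1}^*$, this group retains a node $(x'',\Sigma'')$ within distance $(2+(t+1)/T)r$ of $x_{t+1}^*$. Matrices in one cell differ by at most $\epsilon$ in spectral norm, so $\Sigma''\preceq\Sigma'+\epsilon I$. This proves (4) at $t+1$.

At time $T$, (4) bounds the gap by $n\log(1+\theta)\le\eta$. ∎

*Proof of Theorem 4.* In this proof, put $r:=D/(6R)$. We use the $\varepsilon$-net theorem [19] for ellipsoids, whose VC dimension is bounded in terms of $d$. It states that, for any probability measure on $\mathbb R^d$ and $0<\tau\le1$, some set of $O(\tau^{-1}\log(2/\tau))$ points meets every ellipsoid of measure at least $\tau$.

Apply it to the uniform measure on $3rB$, with $\tau=c/P(T)$. Let $G$ be the union of the translates of the resulting set by the $O(R^d)$ points of an $r$-net of $2DB$. Then $|G|=O(N\log T)$. For small enough $c$, the set $G$ meets every ellipsoid given by Lemma 2 with $z\in2DB$ and $s=1/T$. Hence, for all $z\in2DB$ and all $x$,
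$$
\min_{g\in G}\bigl(\|z-g\|+\|g-x\|\bigr)\le\max\{\|z-x\|,2r\}+r/T. \tag{5}
$$
When $\|z-x\|<r$, this follows by first extending the segment from $z$ through $x$ to length $r$.

For each plan, define a simulated trajectory as follows. Put $\tilde x_0=0$, and let $\tilde x_{t+1}$ be the point of least Euclidean length such that
$$
\|\tilde x_{t+1}-f_t(g,u_t)\|\le\|\tilde x_t-g\|\qquad\text{for all }g\in G .
$$
These convex constraints involve only sampled values. They are feasible, because $f_t(\tilde x_t,u_t)$ satisfies them. For every $g\in G$, the true trajectory of the same plan satisfies
$$
\|x_{t+1}-\tilde x_{t+1}\|\le\|x_t-g\|+\|g-\tilde x_t\|.
$$
If either trajectory stays in $2DB$, then (5) and induction give $\|x_t-\tilde x_t\|\le3r$ for all $t\le T$. By Lemma 4, applied in both directions, the true and simulated costs then differ by at most $n\log(1+3L_mr)\le\eta/2$.

Return a plan of least simulated cost among those whose simulated trajectories stay in $2DB$. The optimal plan of Assumption 3 is eligible, since $3r\le D$. The returned plan is therefore $\eta$-optimal. ∎

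## Appendix C: Proof of Theorem 2

In Appendices C–E, put $\theta:=40\eta/n\le1$ and choose the unit of length so that $L_m=\theta$. Then $D=R/40$. All the examples use
$$
A=W=\Sigma_0=I,\qquad M(x)=(1+\theta\mu(x))I, \tag{6}
$$
where $\mu:\mathbb R^d\to[0,1]$ is 1-Lipschitz. Assumption 2 holds, and every covariance is at most $2I$.

**Lemma 5.** *In model (6), suppose that one plan has $\mu(x_t)\le a$ for all $t$, and another has $\mu(x_T')\ge b$. If $b-4a/3\ge1/3$, the first plan is not $\eta$-optimal.*

*Proof.* For $t\ge1$, write $\Sigma_t=(1+1/\kappa_t)I$. Then $\kappa_1=2+\theta\mu(x_1)$ and
$$
\kappa_{t+1}=\frac{\kappa_t}{1+\kappa_t}+1+\theta\mu(x_{t+1}).
$$
All $\kappa_t$ lie in $[1,3]$. On this interval, $\kappa/(1+\kappa)$ is increasing and $1/4$-Lipschitz. Induction gives $\kappa_t-\kappa_t'\le4\theta a/3$. Consequently,
$$
\kappa_T'-\kappa_T\ge\theta(b-a-a/3)\ge\theta/3 .
$$
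The derivative of $\log(1+1/\kappa)$ is at most $-1/12$ on $[1,3]$. The first cost therefore exceeds the second by at least $n\theta/36>\eta$. ∎

*Proof of Theorem 2.* Suppose that $\delta\ge1/T$. Choose $v,\phi$ with $\|v\|=\|\phi\|_*=\phi(v)=1$, and let
$$
f(x,u)=x+uv/T\quad(u\in\{0,1\}),\qquad \mu(x)=\min\{1,|\phi(x)-1/T|\}.
$$
A node at the origin has children at $0$ and $v/T$. The first has strictly smaller covariance, and the second is within distance $\delta$ of it. RVI discards the second, so its sensor never moves and has $\mu=1/T$ throughout. The plan that always moves ends with $\mu=1-1/T$. For $T\ge4$, Lemma 5 shows that RVI is not $\eta$-optimal. Thus $\delta<1/T=40D/(RT)$.

Now choose a constant $a>0$ with $[0,a]^d\subseteq B$. Take $\mu=0$ and $f(x,u)=(x+aDu)/2$ for $u\in\{0,1\}^d$. The states reachable at time $t$ form a grid of mesh $aD2^{-t}$ in $[0,aD]^d$.

Every node that RVI discards is within distance $\delta$ of a retained node, and $f$ halves distances. By induction, every reachable state is within distance $2\delta$ of a retained node. For $t\ge\log_2(RT)$, balls of radius $O(D/(RT))$ around the retained states therefore cover the cube. This requires $\Omega((RT)^d)$ balls. ∎

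## Appendix D: Proof of Theorem 5

**Parameters.** Let $C_1$ be an upper bound on $6+\sum_{i=1}^{d-1}\|e_i\|$ over all Euclidean orthonormal systems $e_1,\dots,e_{d-1}$. Let $J=2^h$ be the largest power of two not exceeding $D/C_1$, so that $J=\Theta(R)$. Put $\nu:=\lceil\log_2(2DT)\rceil$ and
$$
\ell:=\begin{cases}h+\nu+1,&m<(RT)^d,\\ 2,&m\ge(RT)^d,\end{cases}
\qquad k:=\lfloor T/\ell\rfloor,\qquad s:=1/k .
$$
Then $\ell=O(\log(RT))$. The hypotheses give $k\ge2$ and $k\ge T/(2\ell)$.

Take $v,\phi,K$ from Lemma 1(b), and let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $\ker\phi$. Write $\Lambda(p):=\operatorname{dist}(p,6\mathbb Z)$, and use model (6) with $\mu(x):=\min\{1,\Lambda(\phi(x))\}$. The set of *addresses* is
$$
\mathcal A:=\Bigl\{6jv+J\sum_i\xi_ie_i:\ j\in\{0,\dots,J-1\},\ \xi_i\in2^{-\nu}\{0,\dots,2^\nu-1\}\Bigr\}.
$$

**Moves.** If $m<(RT)^d$, we use $h+2^{d-1}$ controls, called *moves*:
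$$
x\mapsto\min\{\phi(x)+6\cdot2^i,\,6J\}\,v\qquad(0\le i<h),
$$
$$
x\mapsto\tfrac12\bigl(x+\phi(x)v\bigr)+\tfrac J2\sum_i\xi_ie_i\qquad(\xi\in\{0,1\}^{d-1}).
$$
If $m\ge(RT)^d$, we instead use the $|\mathcal A|\le(RT)^d/2$ moves
$$
x\mapsto\min\{\phi(x),\,6J-\phi(a)\}\,v+a\qquad(a\in\mathcal A).
$$
In both cases there are at most $m/2$ moves, and all are nonexpansive. One of them fixes every point $pv$ with $0\le p\le1$, so the sensor can wait there.

From such a point $pv$, the sensor can reach $a+pv$ in exactly $\ell-1$ moves, for any $a\in\mathcal A$. In the first case, $h$ steps add the binary digits of $j$, waiting at each zero digit. The next $\nu$ steps insert the digits of the $\xi_i$, least significant first. In the second case, one move suffices.

**Tests and secrets.** Each remaining control is a *test* and acts by
$$
x\mapsto F(x)v,\qquad F(x):=(1-s)\Lambda(\phi(x)).
$$
This defines the *base model*. A *secret* is a pair $(a,u)$ of an address and a test. Installing it at time $t$ replaces $f_t(x,u)$ by $F_a(x)v$, where
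$$
F_a(x):=\max\bigl\{F(x),\ \min\{1,\ 1+s-\|a+v-x\|\}\bigr\}.
$$
Both $F$ and $F_a$ are 1-Lipschitz, so Assumption 1 holds.

The autonomous instance installs one uniformly random secret at all times. The time-varying instance installs independent uniform secrets at the times $t_j:=j\ell-1$, for $j=1,\dots,k$.

**Progress.** Fix a plan and let $b_t$ be its trajectory in the base model. Note that $b_t$ depends only on the plan. We claim that $\phi(b_t)\in6\mathbb Z$ and that the true state has the form
$$
x_t=b_t+p_tv,\qquad 0\le p_t\le1 .
$$
This holds initially with $p_0=0$. A move preserves this form, and it either keeps $p_t$ or resets it to zero. A test gives $b_{t+1}=0$, and an unmodified test gives $p_{t+1}=(1-s)p_t$. For a modified test,
$$
\|a+v-x_t\|\ge|\phi(a)-\phi(b_t)+1-p_t|\ge1-p_t .
$$
Hence $0\le p_{t+1}\le\min\{1,p_t+s\}$, and the upper bound is attained if $b_t=a$. This proves the claim, which gives $\mu(x_t)=p_t$.

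The same formulas show that every reachable state equals $pv+J\sum_i\xi_ie_i$ for some $p\in[0,6J]$ and $\xi_i\in[0,1]$. It therefore lies in $DB$, and Assumption 3 holds.

A sensor that knows the secrets gains $s$ in each of $k$ rounds of $\ell$ steps and then waits. It ends with $p_T=1$. Lemma 5, with the values $1/2$ and $1$, now gives
$$
\text{a plan for which $p_t$ increases at most $k/2$ times is not $\eta$-optimal.} \tag{7}
$$

**Secrets are hard to find.** Say that $(x,u')$ *exposes* the secret $(a,u)$ if $u'=u$ and $a+v-x\in3K$.

Suppose that $F_a(x)\ne F(x)$, and put $w:=a+v-x$. Then $1+s-\|w\|>F(x)\ge0$, so $\phi(x)-\phi(a)=1-\phi(w)<3$. The function $\Lambda$ is 6-periodic and satisfies $\Lambda(p)\ge p$ for $p\le3$. Therefore
$$
1+s-\|w\|>(1-s)(1-\phi(w)),
$$
which implies $w\in2K$. This has two consequences.

- A query that does not expose the secret receives the answer of the base model.
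- If $p_{t+1}>p_t$, then $(b_t,u_t)$ exposes the secret, since $a+v-b_t=w+p_tv\in2K+K=3K$.

To bound the probability of exposure, consider the box
$$
\Pi:=\Bigl\{pv+J\sum_i\xi_ie_i:\ 0\le p<1,\ 0\le\xi_i<2^{-\nu}\Bigr\}.
$$
By the choice of $\nu$, we have $\Pi\subseteq[0,1]v+(s/2)B\subseteq2K$. The translates $a+\Pi$, for $a\in\mathcal A$, are disjoint. Their total volume is $J^d/|\phi|_2\ge cR^d$, where $|\cdot|_2$ is the Euclidean norm.

If $a+v-x\in3K$, then $a+\Pi\subseteq x-v+5K$. By Lemma 1(b), this holds for at most a fraction $O(1/(R^dP(k)))$ of the addresses. There are at least $m/2$ tests. Hence any fixed pair exposes a uniform secret with probability at most
$$
\alpha:=\frac{C_2}{mR^dP(k)},
$$
where $C_2$ depends only on the norm.

Since $d\ge2$, Theorem 1 gives $P(k)\ge c\sqrt k$. Thus $\ell\alpha=O\bigl(\ell^{3/2}R^{-2}T^{-1/2}\bigr)=O(R^{-3/2})$. For $R\ge C$ we obtain
$$
\alpha\le1/32,\qquad T\alpha\le2k\ell\alpha\le k/16 . \tag{8}
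$$

Fix the random seed of the planner. We show that, with too few queries, it fails with probability at least $3/4$ over the secrets. Averaging over the seed then contradicts the success guarantee.

**Autonomous models.** Suppose that $q\le1/(8\alpha)$, and run the planner on the base model. Its queries and its output plan are independent of the secret.

With probability at least $7/8$, no query exposes the secret. The true run is then identical and returns the same plan. By (8) and Markov's inequality, with probability at least $7/8$, at most $k/2$ of the pairs $(b_t,u_t)$ of this plan expose the secret. When both events occur, the planner fails by (7). Therefore, using (1),
$$
q>\frac1{8\alpha}\ge c\,\frac{mN}{\ell^d}.
$$

**Time-varying models.** Put $q_0:=\lfloor1/(32\alpha)\rfloor\ge1$ and suppose that $q\le kq_0/4$. For each $j$, consider the run with secret $j$ removed and all other secrets in place. This run is independent of secret $j$.

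Let $Z_j$ be the event that secret $j$ is exposed by one of that run's first $q_0$ queries to $f_{t_j}$, or by the pair $(b_{t_j},u_{t_j})$ of its output. Then $\Pr(Z_j)\le(q_0+1)\alpha\le1/16$. By Markov's inequality, with probability at least $3/4$, at most $k/4$ of these events occur.

Suppose that $Z_j$ does not occur and that the true run makes at most $q_0$ queries to $f_{t_j}$. By induction over the queries, the two runs receive the same answers and return the same plan. That plan makes no progress at time $t_j$.

In the true run, at most $q/q_0\le k/4$ of the maps $f_{t_j}$ receive more than $q_0$ queries. With probability at least $3/4$, progress therefore increases at most $k/2$ times, and the planner fails by (7). Hence
$$
q>\frac{kq_0}{4}\ge c\,kmR^dP(k)\ge c\,\frac{mTN}{\ell^{d+1}}.
$$
Substituting the two values of $\ell$ completes the proof. ∎

## Appendix E: Proof of Theorem 6

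Take a CNF formula and pad it to have $(d-1)\nu$ variables. Identify its assignments with the points of the grid $2^{-\nu}\{0,\dots,2^\nu-1\}^{d-1}$. Put $s:=4^{-\nu-1}$, so that $\sqrt s$ is half the mesh.

For $w\in\mathbb R^{d-1}$, let $H(w)$ be the maximum of zero and the numbers $1-\|w-a\|_\infty/\sqrt s$ over all satisfying assignments $a$. This function is $s^{-1/2}$-Lipschitz in the Euclidean norm. Only a nearest grid point can contribute to it. It is therefore computed by a circuit of polynomial size, which rounds $w$ and evaluates the formula.

Write the sensor state as $(p,w)\in\mathbb R\times\mathbb R^{d-1}$. The controls are $2^{d-1}$ moves and one test:
$$
(p,w)\mapsto\bigl(p,(w+\xi)/2\bigr)\quad(\xi\in\{0,1\}^{d-1}),\qquad
(p,w)\mapsto\bigl((1-s)p+sH(w),\,0\bigr).
$$
The moves are nonexpansive. By the Cauchy–Schwarz inequality, the test has Lipschitz constant at most $\sqrt{(1-s)^2+s}\le1$. All reachable states lie in $[0,1]^d$. Use model (6) with $\theta=1$ and $\mu(p,w)=\min\{1,|p|\}$, and set $T:=(\nu+1)/s$.

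Suppose that the formula is satisfiable. The sensor can reach a satisfying assignment in $\nu$ moves, apply the test, and repeat. After $1/s$ rounds it has $p_T=1-(1-s)^{1/s}\ge1/2$. By Lemma 5, a $1/40$-optimal plan cannot keep $p_t=0$ throughout. It must apply the test at some $w$ with $H(w)>0$, and the grid point nearest to this $w$ satisfies the formula.

That grid point is determined by the first $\nu+1$ binary digits of each coordinate of $w$. These digits can be maintained while reading the plan. Checking the resulting assignment at each test decides satisfiability in $T$ times polynomial additional time.

We may assume that $\gamma\le1/2$, so that $(d-1)/2-\gamma\ge1$. A planner with the stated running time would then decide satisfiability in time $2^{(d-1-2\gamma)\nu}$ times a polynomial. This contradicts SETH. ∎

## References

[1] N. Atanasov, J. Le Ny, K. Daniilidis, and G. J. Pappas, "Information acquisition with sensing robots: Algorithms and error bounds," *ICRA*, 2014. arXiv:1309.5390.

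[2] M. P. Vitus, W. Zhang, A. Abate, J. Hu, and C. J. Tomlin, "On efficient sensor scheduling for linear dynamical systems," *Automatica*, 2012.

[3] B. Schlotfeldt, D. Thakur, N. Atanasov, V. Kumar, and G. J. Pappas, "Anytime planning for decentralized multirobot active information gathering," *IEEE Robotics and Automation Letters*, 2018.

[4] Y. Li, Z. Littlefield, and K. E. Bekris, "Asymptotically optimal sampling-based kinodynamic planning," *International Journal of Robotics Research*, 2016.

[5] B. Paden and E. Frazzoli, "A generalized label correcting method for optimal kinodynamic motion planning," arXiv:1607.06966, 2016.

[6] S. A. Deshpande and J. P. How, "Dispersive forward tree search for optimal control: Coverage, complexity, and computation," arXiv:2608.26314, 2026.

[7] L. Ye, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection for Kalman filtering," arXiv:1711.01920, 2017.

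[8] C.-S. Chow and J. N. Tsitsiklis, "The complexity of dynamic programming," *Journal of Complexity*, 1989.

[9] S. Gaubert, W. McEneaney, and Z. Qu, "Curse of dimensionality reduction in max-plus based approximation methods: Theoretical estimates and improved pruning algorithms," arXiv:1109.5241, 2011.

[10] H. Kellerer, R. Mansini, U. Pferschy, and M. G. Speranza, "An efficient fully polynomial approximation scheme for the Subset-Sum Problem," *Journal of Computer and System Sciences*, 2003.

[11] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, 1974.

[12] H. Le and S. Solomon, "Truly optimal Euclidean spanners," *FOCS*, 2019. arXiv:1904.12042.

[13] S. Arya, G. D. da Fonseca, and D. M. Mount, "Polytope approximation and the Mahler volume," *SODA*, 2012.

[14] M. Milanese and C. Novara, "Set membership identification of nonlinear systems," *Automatica*, 2004.

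[15] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *Journal of Computer and System Sciences*, 2001.

[16] O. Hanner, "On the uniform convexity of $L^p$ and $l^p$," *Arkiv för Matematik*, 1956.

[17] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*, 1948.

[18] P. Bougerol, "Kalman filtering with random coefficients and contractions," *SIAM Journal on Control and Optimization*, 1993.

[19] D. Haussler and E. Welzl, "$\varepsilon$-nets and simplex range queries," *Discrete & Computational Geometry*, 1987. For general probability measures, see A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, 1989.
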